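# Hub-paced oscillations under vanishing noise in scale-free networks of high-threshold neurons with slow inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze rigorously the discrete-time cortical circuit model of Holstein, Goltsev and Mendes on a fixed directed random network with $N$ neurons, bounded mean degree and degree exponent $2<\gamma<3$. Suppose that the firing threshold $\Omega$ is a large constant, the mean degree is at most a fixed multiple of $\Omega$, and inhibition is sufficiently slow and strong. We prove that noise of level $F=N^{-\sigma}$, $0<\sigma<1/2$, then sustains regular bursts of a finite fraction of the neurons for any $N^{o(1)}$ cycles. In units of the decay time of inhibition, the period is asymptotically $\frac{\Omega-1}{\Omega+2-\gamma}\ln(1/F)$. The rhythm and this period survive uniform random removal of any fixed fraction, less than one, of the neurons. They survive removal of the $N^b$ largest hubs when $b$ is below an explicit $b_c<1$, while above $b_c$ the network is silent. If inhibition is sufficiently slow but weaker than $3-\gamma$ times excitation, persistent activity replaces the bursts. For every $\Omega\ge2$ and any inhibition, we also show that the noise needed to activate the intact network in time $N^{o(1)}$ is $N^{-1/(\gamma-1)+o(1)}$.

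## I. INTRODUCTION

Scale-free networks stay connected under heavy random damage but fall apart when a sufficient fraction of their hubs is removed [1–3]. For a neuronal network, the more important question is whether its collective activity survives. Experiments and simulations suggest that hubs trigger population bursts [4,5]. Holstein, Goltsev and Mendes [6] studied this question in the stochastic excitatory–inhibitory model of Ref. [7]. For degree exponents $2<\gamma<3$, their simulations showed a critical noise level that falls as a power of the network size, and oscillations under very weak noise. The oscillations tolerated random damage but disappeared when a few hubs were removed.

The analytical part of Ref. [6] uses rate equations, which treat the inputs of a neuron as independent. In these networks, however, loops matter after about $\ln\ln N$ time steps. Rigorous limit theorems on sparse graphs cover bounded time intervals [8], and long-time results typically need diverging degrees [9,10] or monotone dynamics [11]. The closest theorems concern bootstrap percolation. Amini and Fountoulakis [12] and Fountoulakis, Kang, Koch and Makai [13] found its critical seed density on power-law graphs. Einarsson *et al.* [14] added inhibition on classical random graphs. Activation is irreversible in these models, so they cannot oscillate.

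In the present paper, we prove that the stochastic network itself oscillates under noise that vanishes as a power of $N$. We assume a high firing threshold, slow and sufficiently strong inhibition, and noise above $N^{-1/2}$. Under these assumptions we find the asymptotic period, show that no fixed level of uniform random damage changes it, and determine the exponent of the number of hubs whose removal stops the rhythm. The mechanism is that a burst leaves behind inhibition, which silences the hubs. As the inhibition fades, larger and larger hubs are released, until they can amplify the noise into the next burst.

The period is logarithmic in the noise, as it is near noisy heteroclinic cycles [15]. Regular oscillations produced by vanishing noise are also known in low-dimensional excitable systems [16]. Our proofs borrow the cascade through weight classes from Refs. [12,13], an exploration in the manner of Refs. [17,18], and the cavity idea of prescribing the trajectory of a vertex [19]. The main difficulty is that every burst uses the same synapses, so the state is correlated with the network. We handle this by counting the possible trajectories of the hubs.

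## II. CORTICAL CIRCUIT MODEL

### A. Static model and damage

Fix $2<\gamma<3$ and put $\beta=\gamma-2$ and $\lambda=1/(\gamma-1)$. There are $N_a=\lfloor g_aN\rfloor$ neurons of type $a=e,i$, where $g_e,g_i>0$ and $g_e+g_i=1$. Neuron $j$ of type $a$ has weight $\hat w=(N_a/j)^\lambda$. For $u\ne v$, the synapse $u\to v$ is present independently with probability
$$p_{uv}=1-\exp\left[-K(1-\lambda)^2\hat w_u\hat w_v/N\right].\tag{1}$$
This is the directed static model [6,20] with $K_{ab}=K$. Its mean degree tends to $K$.

A *targeted attack* removes the neurons with $j<N^b$ from both populations, where $0\le b<1$. The remaining weights are $O(N^\zeta)$, with $\zeta=(1-b)\lambda$. *Random damage* keeps each neuron of type $a$ independently with probability $r_a\in(0,1]$. The surviving populations are $V_e$ and $V_i$. The intact network has $b=0$ and $r_e=r_i=1$. The network is drawn once and is then fixed.

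### B. Stochastic dynamics

Time is discrete, as in the simulations of Ref. [6]. Let $E_t$ and $I_t$ be the sets of active excitatory and inhibitory neurons, and let $X_t=E_t\cup I_t$. We start from $X_0=\emptyset$. Write $d_v(X)$ for the number of presynaptic neighbors of $v$ in $X$. Given $J>0$ and an integer $\Omega\ge2$, the *eligible* neurons at time $t$ are
$$\mathcal A_t=\{v:\ d_v(E_t)-Jd_v(I_t)\ge\Omega\}.\tag{2}$$

In the step from $t$ to $t+1$, a neuron of type $a$ is updated with probability $\mu_a\in(0,1)$ and receives noise with probability $\mu_aF$. All these events are independent. A neuron that receives noise becomes active. Otherwise, an updated neuron becomes active if it is eligible and inactive if it is not. The other neurons keep their states.

We take $F=N^{-\sigma}$ with $\sigma>0$, and denote the active fraction of $V_a$ by $\rho_a(t)$. Three combinations of parameters matter:
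$$\alpha=\frac{\mu_i}{\mu_e},\qquad \chi=\frac{Jr_ig_i}{r_eg_e},\qquad \kappa=\frac{(1-\lambda)r_eg_eK}{\Omega}.\tag{3}$$
Here $\alpha$ and $\chi$ are the speed and the strength of inhibition relative to excitation. The number $\kappa$ is the smallest expected excitatory in-degree divided by the threshold.

All parameters other than $F$ are fixed as $N\to\infty$. "With high probability" (whp) means with probability tending to one, over the network and the dynamics. Throughout, $m=N^{o(1)}$ is an arbitrary sequence of positive integers.

### C. Weighted activities and rate equations

Choose a constant $A\ge\kappa$ and rescale the weights:
$$w_v=w_0\hat w_v,\qquad w_0=(\kappa/A)^{1/(1-\beta)}\le1,\qquad n=\frac{\Omega w_0^2N}{K(1-\lambda)^2}.\tag{4}$$
Then $p_{uv}=1-e^{-\Omega w_uw_v/n}$. From now on, "weight" means $w_v$. The *mass* of a set is $\langle X\rangle=n^{-1}\sum_{v\in X}w_v$. The weighted activities are $x_t=\langle E_t\rangle$, $y_t=\langle I_t\rangle$ and $z_t=x_t+y_t$.

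Put $c_e=A$ and $c_i=A\chi/J$. The rate equations of Ref. [6] replace $\langle\mathcal A_t\cap V_a\rangle$ by $c_a\Psi(x_t,y_t)$, where
$$\Psi(x,y)=\int_{w_0}^\infty\beta w^{-1-\beta}\pi(w)\,dw,\qquad \pi(w)=\Pr\left[\mathrm{Po}(\Omega wx)-J\,\mathrm{Po}(\Omega wy)\ge\Omega\right],\tag{5}$$
and the two Poisson variables are independent. For large $\Omega$ and zero noise, they reduce to the planar map
$$x'=x+\mu_e[f(h)-x],\qquad \hat y'=\hat y+\mu_i[\chi f(h)-\hat y],\tag{6}$$
with $\hat y=Jy$, $h=x-\hat y$ and $f(h)=A\min(h_+,1/w_0)^\beta$. We do not assume these equations. Appendix B proves them in the ranges where we use them.

## III. NOISE-INDUCED ACTIVITY AND OSCILLATIONS

### A. Critical noise level

Define
$$\theta=\frac{\Omega-1}{\Omega+2-\gamma},\qquad \sigma_c=\min\left\{\frac\zeta\theta,\ \frac{1+(\Omega-1-\beta)\zeta}{\Omega}\right\}.\tag{7}$$
We always have $\sigma_c\le1/(\gamma-1)$, with equality when $b=0$.

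**Theorem 1.** *Consider any parameters allowed in Sec. II.*

*(i) If $\sigma<\sigma_c$, there is a constant $\rho_*>0$ such that whp $\rho_e(t)\ge\rho_*$ at some time $t=O(\ln\ln N)$.*

*(ii) If $\sigma>\sigma_c$, then whp $\rho_e(t),\rho_i(t)\le N^{-\sigma+o(1)}$ for all $t\le m$.*

*The conclusion of (ii) holds for every $\sigma>0$ if instead $\gamma>3$, or if the postsynaptic weights $\hat w_v$ in Eq. (1) are shuffled uniformly within each population.*

The exponent $\sigma_c$ is that of bootstrap percolation [12,13]. Theorem 1 shows that inhibition and deactivation do not change it. The fits in Ref. [6] gave $0.82$ at $\gamma=2.2$ and $0.7$ at $\gamma=2.8$. The limiting values are $5/6$ and $5/9$.

### B. Oscillations paced by hubs

The following theorem is our main result.

**Theorem 2.** *Fix $\gamma,J,\chi,A,\mu_e,\alpha$ and assume one of the following:*

*(a) $\chi\ge1$ and $\alpha<\min(1/2,1/\chi)$;*

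*(b) $\chi>\max(3-\gamma,\,1-1/A)$ and $\alpha<\alpha_0$, where $\alpha_0>0$ depends only on $\gamma,\chi,A,\mu_e$.*

*Then there is $\Omega_0$, depending only on these six parameters, with the following property. Take any $\Omega\ge\Omega_0$, any network parameters with this value of $\chi$ and with $\kappa\le A$, and any $0<\sigma<\min(1/2,\sigma_c)$. Put*
$$P=\frac{\Omega-1}{\Omega+2-\gamma}\,\frac{\ln(1/F)}{|\ln(1-\mu_i)|}.\tag{8}$$
*For every $\varepsilon>0$, whp there are times $t_1<\dots<t_m$, with $t_1=O(\ln\ln N)$, such that*
$$|t_{j+1}-t_j-P|\le\varepsilon P,\qquad \rho_e(t_j)\ge\rho_*,\qquad \rho_e(t)\le C_*\exp\Big(-c_*\min_j|t-t_j|\Big)\tag{9}$$
*for all relevant $j$ and all $t\le t_m$. The positive constants $\rho_*,c_*,C_*$ do not depend on $N$.*

Thus macroscopic bursts of bounded duration alternate with quiet intervals of almost constant length. The threshold $\Omega_0$ works for arbitrarily small $\kappa$, which will give tolerance to damage.

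Equation (8) has a simple interpretation. At time $t$ after a burst, the inhibitory activity is about $q=(1-\mu_i)^t$. It blocks the neurons with weights well above $W=1/q$. The other neurons turn a small excitatory activity $x$ into an activity of order
$$\int^W w^{-1-\beta}(wx)^\Omega\,dw\sim W^{\Omega-\beta}x^\Omega .$$
At the noise floor $x\sim F$, the gain reaches one when $W=W_*=F^{-\theta}$, that is, at time $P$. Hubs with degrees of about $F^{-\theta}$ therefore set the pace. The proofs of Theorems 1 and 2 are in Appendices D and E.

## IV. RANDOM DAMAGE AND TARGETED ATTACKS

### A. Random damage

Uniform damage leaves $\chi$ unchanged and lowers $\kappa$. It therefore preserves the hypotheses of Theorem 2.

**Corollary 1.** *If the intact network satisfies the hypotheses of Theorem 2, then the conclusion holds with the same $P$ for every $r_e=r_i>0$.*

The amplitude $\rho_*$ may decrease with the damage. Removing only inhibitory neurons has a different effect, because it lowers $\chi$.

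**Theorem 3.** *Fix $\gamma,J,\chi,A,\mu_e$ with $\chi<3-\gamma$. If $\alpha$ is sufficiently small, there is $\Omega_0$ such that, for $\Omega\ge\Omega_0$, $\kappa\le A$ and $\sigma<\sigma_c$, whp $\rho_e(t)\ge\rho_*$ for all $t_1\le t\le m$. Here $t_1=O(\ln\ln N)$ and $\rho_*>0$ is constant.*

The proof is in Appendix D. For $A=1/(\gamma-2)$, the condition on $\chi$ in Theorem 2(b) becomes $\chi>3-\gamma$. So, when $\kappa\le1/(\gamma-2)$, the boundary between separated bursts and persistent activity is exactly $\chi=3-\gamma$, in the limit of slow inhibition and high threshold.

Inhibitory damage moves a bursting network toward this boundary, and excitatory damage moves it away. This agrees with the asymmetry seen in Ref. [6]. Those simulations had $\gamma=2.5$, $\kappa=2$ and $\chi=0.875$ before damage, although their noise and threshold were not in an asymptotic regime.

### B. Targeted attacks

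**Corollary 2.** *Let the intact network satisfy the hypotheses of Theorem 2, and put*
$$b_c=1-\frac{(\gamma-1)(\Omega-1)}{\Omega+2-\gamma}\,\sigma .\tag{10}$$
*After an attack with $b<b_c$, the conclusion of Theorem 2 holds with the same $P$. After an attack with $b>b_c$, the network is silent in the sense of Theorem 1(ii).*

*Proof.* If $b>b_c$, then $\zeta<\theta\sigma$, so $\sigma>\sigma_c$. If $b<b_c$, then $\zeta>\theta\sigma$. Since $\sigma<1/2$, this gives $(\Omega-1-\beta)\zeta>(\Omega-1-\theta)\sigma>\Omega\sigma-1$. Hence $\sigma<\sigma_c$. ∎

For example, take $\gamma=2.5$, $\sigma=0.45$ and $\Omega$ large, with inhibition as in Theorem 2. The rhythm survives the random loss of 99% of the neurons. It does not survive the loss of the $N^{1/3}$ largest hubs of each type.

## V. CONCLUSION

For high thresholds and slow, sufficiently strong inhibition, scale-free wiring turns noise of level $N^{-\sigma}$, $\sigma<1/2$, into a regular macroscopic rhythm. Like connectivity, this rhythm tolerates any fixed level of uniform random damage. It is more fragile under attack, since removing a vanishing fraction of the neurons stops it.

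Several questions remain. For $1/2\le\sigma<\sigma_c$ we prove activation but not periodic recurrence. We give no numerical values for $\Omega_0$ or $\alpha_0$. We find the period only to leading order, so our results do not describe the gradual slowing under damage observed at fixed noise in Ref. [6].

## APPENDIX A: CONVENTIONS AND ELEMENTARY ESTIMATES

Let $T=m\lceil\ln^2N\rceil$. All times below are at most $T$. Estimates are proved at deterministic times, with failure probabilities that can be summed over those times. They can therefore be used at random times.

The constants $c,C>0$ may change from line to line and depend only on $\gamma,J,\chi,A,\mu_e,\mu_i$. We call such constants *uniform*. Constants in $O(\cdot)$ may depend on all fixed parameters. We write $p\lesssim p'$ for $p\le T^{O(1)}p'$, and $p\approx p'$ if this holds in both directions. We write $p\ll p'$ if $p/p'$ is bounded by a fixed negative power of $N$. Set
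$$\nu(s)=ns^{-1-\beta},\qquad \psi(s,x)=\nu(s)(sx)^\Omega,\qquad \delta=\beta\min(\sigma,\zeta)/100 .$$

**Weights.** Comparing sums with integrals, and applying Kolmogorov's maximal inequality to the random damage, we get whp, uniformly in $s>0$,
$$\langle\{v\in V_a:w_v\ge s\}\rangle=c_a\max(s,w_0)^{-\beta}+O(N^{-\beta\zeta/2}).\tag{A1}$$
Hence, for $s\le N^{\zeta/3}$ and $k\ge(3+\beta)/2$,
$$|\{w_v\ge s\}|\le C\nu(s),\qquad \langle\{w_v\ge s\}\rangle\le Cs^{-\beta},\qquad \sum_{w_v\le s}w_v^k\le C\nu(s)s^k .\tag{A2}$$
For larger $s$, these bounds hold with $O(1)$ in place of $C$. By Chernoff's bound, whp at least $\nu(s)/O(1)$ excitatory neurons have weights in $[s,2s]$, for each power of two $s\in[1,N^\zeta/T]$. Also $|X|=O(n\langle X\rangle)$ for every set $X$, and $\langle X\rangle\ge c$ implies $|X|\ge n/O(1)$.

**Noise.** Let $U$ be the set of neurons that receive noise at any step up to $T$. By Markov's inequality, whp $\langle U\rangle\le T^2F$. Let $U_t\subset E_{t+1}$ be the set of excitatory neurons of weight at most $2$ that receive noise in step $t$. If $\sigma<1$, whp $\langle U_t\rangle\ge F/O(1)$ for all $t$.

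We condition on the damage and on all the noise, and assume these properties. The synapses and the updates remain independent. For a fixed set $X$ and $k>0$, Chernoff's bound gives
$$\Pr[d_v(X)\ge k]\le\left(e\Omega w_v\langle X\rangle/k\right)^k.\tag{A3}$$

**Counting sets.** For $0<q\le1/e$, define
$$\|X\|_q=\sum_{v\in X}\ln\frac1{q\min(1,w_v)},\qquad \|X\|=\|X\|_{1/e}=\sum_{v\in X}\ell_v,$$
where $\ell_v=1+\ln_+(1/w_v)$. Then $|X|\le\|X\|_q\le\|X\|\ln(1/q)$ and $\|X\|=O(|X|)$. By (A2), $\sum_v\min(1,w_v)^3\le Cn$. Summing $e^{-3\|X\|_q}$ over all sets therefore gives
$$\#\{X:\|X\|_q\le H\}\le\exp(3H+Cnq^3).\tag{A4}$$
This bound does not depend on $w_0$, which is why $\Omega_0$ will not depend on uniform damage.

**Updates.** We use two facts about a set $X\subset V_a$ that is determined before certain steps.

- **(U1)** The part of $X$ not updated in the next $k$ steps has mass at most $T^3(1-\mu_a)^k\langle X\rangle$, except with probability $T^{-3}$. This is Markov's inequality. We apply it $O(T^2)$ times.
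- **(U2)** Attach numbers in $[0,\xi]$ to the members of $X$, with total at most $\Sigma$. Their sum over the updated, or the non-updated, members is within $T\sqrt{\xi\Sigma}$ of its mean, except with probability $2e^{-2T^2}$. This is Hoeffding's inequality.

Each neuron has mass $O(N^{\lambda-1})$. Thus whp, for all $t$ and $a=e,i$,
$$\begin{aligned}\langle X_{t+1}\cap V_a\rangle&=(1-\mu_a)\langle X_t\cap V_a\rangle+\mu_a\langle\mathcal A_t\cap V_a\rangle+O(N^{-2\delta}),\\ \|X_{t+1}\cap V_a\|&\le(1-\mu_a)\|X_t\cap V_a\|+\|\mathcal A_t\|+o(n).\end{aligned}\tag{A5}$$

## APPENDIX B: SYNAPTIC INPUTS IN A FIXED NETWORK

Write $\bar d_v(X)=\sum_{u\in X\setminus\{v\}}p_{uv}\le\Omega w_v\langle X\rangle$. The first lemma shows that every large hub receives a typical input at all times.

**Lemma 1.** *Whp, for all $v$, all $t\le T$ and $X\in\{E_t,I_t\}$,*
$$\tfrac12\bar d_v(X)-2T\le d_v(X)\le2\bar d_v(X)+2T .$$

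*Proof.* Condition on the updates and on all synapses except those into $v$. Once the trajectory of $v$ is prescribed, the trajectories of all other neurons are determined. For each prescription, each inequality fails with probability at most $e^{-2T}$, by the exponential Markov inequality with parameter $\pm1$. There are at most $2^{T+1}$ prescriptions, and one of them is the true trajectory. Finally, $4N(T+1)2^{T+1}e^{-2T}\to0$. ∎

The *$s$-closure* of a set is obtained by repeatedly adding neurons of weight at most $s$ that have at least $\Omega$ presynaptic neighbors in the current set.

**Lemma 2.** *Whp the following holds for all $1\le s\le N$, $N^{-1}\le x\le1$, sets $R$ with $\langle U\cup R\rangle\le x$, and integers $k\ge T(\psi(s,x)+|R|+1)$.*

*(i) Fewer than $k$ neurons of weight at most $s$ have $d_v(U\cup R)\ge\Omega$.*

*(ii) If also $ks\le nx$, the $s$-closure of $U\cup R$ adds fewer than $k$ neurons. In particular, it has mass at most $2x$.*

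*Proof.* A failure gives a set $D$ of $k$ neurons of weight at most $s$, each with $\Omega$ presynaptic neighbors in a set of mass at most $2x$. That set is $U\cup R$ in case (i) and $U\cup R\cup D$ in case (ii). Round $s$ and $x$ up to powers of two, which changes $\psi$ by a factor $O(1)$. By (A2) and (A3), the expected number of such $D$ for a fixed $R$ is at most
$$\frac1{k!}\Big[\sum_{w_v\le s}(2ew_vx)^\Omega\Big]^k\le\big(O(\psi)/k\big)^k\le e^{-k}.$$
Since $k\ge T(|R|+1)$, the sum over $R,k,s,x$ tends to zero. ∎

For the matching lower bound, set $\Delta=\lceil\ln(6T)/|\ln(1-\mu_i)|\rceil$ and $t^-=\max(t-\Delta,0)$. Given a set $R'$, a set $Z\subset V_i$, and a number $s'$ that is zero or a power of two in $[1,N]$, define
$$Y=(U\cap V_i)\cup Z\cup\{v\in V_i:\ w_v\le s',\ d_v(U\cup R')\ge\Omega\}.\tag{B1}$$

**Lemma 3.** *Whp the following holds for all $t$, all powers of two $s\in[1,N^\zeta/T]$, all $R\subset E_t$ and all $Y$ of the form (B1). Put $\psi=\psi(s,\langle R\rangle)$, and suppose that:*

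*(i) $Y$ contains every inhibitory neuron that is eligible at some time in $[t^-,t)$;*

*(ii) $s\langle R\cup Y\cup I_{t^-}\rangle\le1$, and all weights in $R$ are at most $n\langle R\rangle/T$;*

*(iii) $\psi\ge T^5(1+|R|+|R'|+|Z|)$, where $|R|$ may be omitted if $R=U_{t-1}$.*

*Then at least $\psi/T^4$ excitatory neurons with weights in $[s,2s]$ are eligible at time $t$.*

*Proof.* Call an excitatory neuron $v$ with weight in $[s,2s]$ a *candidate* if $d_v(R)\ge\Omega$ and $d_v(Y)=0$. Fix $R\subset V_e$, $R'$ and $Z$. Condition on the synapses into inhibitory neurons, which determine $Y$. Suppose that $s\langle R\cup Y\rangle\le1$ and that the weight bound in (ii) holds.

Split $R\setminus\{v\}$ into $\Omega$ parts, each of mass at least $\langle R\rangle/(2\Omega)$. Each part sends a synapse to $v$ with probability at least $s\langle R\rangle/4$, and $Y$ sends none with probability at least $e^{-2\Omega}$. Different neurons $v$ are independent. So there are at least $\psi/O(1)$ candidates, except with probability $e^{-\psi/O(1)}$. There are at most $(3N)^k$ triples $(R,R',Z)$ of total size $k$. Hence whp this bound holds for all triples that satisfy (iii) with $T$ in place of $T^5$.

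Call a member of $I_{t^-}$ a *survivor* if it is not updated in $[t^-,t)$. Under (i), every member of $I_t\setminus Y$ is a survivor. If $t^-=0$ there are none. Otherwise, condition on the network and on the history up to $t^-$, and fix a triple satisfying (ii) and (iii). By Lemma 1, each candidate has at most $3T$ presynaptic neighbors in $I_{t^-}$.

Test $\lfloor\psi/T^3\rfloor$ candidates in turn, by revealing which of those neighbors survive. Each time, choose an untested candidate that has no synapse from a survivor found so far. Such a candidate exists: at most $3\psi/T^2$ survivors have been found, so the bound above applies with them added to $Z$.

Each test finds no survivor with conditional probability at least $1-3T(1-\mu_i)^\Delta\ge1/2$. At least $\psi/T^4$ tests therefore succeed, except with probability $e^{-c\psi/T^3}$. By (iii), these probabilities sum to $o(1)$ over all triples, $t$, $s$ and $s'$. When $R\subset E_t$ and (i) holds, the successful candidates are eligible. ∎

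The next two lemmas justify Eqs. (5) and (6). For an arbitrary configuration $X$, let $x,y,z$ be its weighted activities, $h=x-Jy$, and $\mathcal A$ its eligible set.

**Lemma 4.** *Whp every $X$ with $N^{-\delta}\le z\le c$ and $\|X\|\le nz^2$ satisfies*
$$|\langle\mathcal A\cap V_a\rangle-c_a\Psi(x,y)|\le Cz^{\beta+\beta(1-\beta)/4},\qquad \|\mathcal A\|\le Cnz^{1+\beta}.$$

*Proof.* By (A4), there are at most $\exp(Cnz^2\ln(1/z))$ such sets in each dyadic range of $z$. Fix one, and put $s=z^{-1-(1-\beta)/4}$. Neurons heavier than $s$ have mass at most $Cs^{-\beta}$, which is the allowed error.

For $w_v\le s$, Poisson approximation gives $\Pr[v\in\mathcal A]=\pi(w_v)+O(s^2N^{\lambda-1})$. Since $|\pi'|=O(1)$, summation by parts and (A1) show that the expected mass of these eligible neurons in $V_a$ is within $Cs^{-\beta}$ of $c_a\Psi$. By Hoeffding's inequality and (A2), a deviation of $s^{-\beta}$ has probability at most $2e^{-c\nu(s)}$. As $\nu(s)\ge nz^{2-(1-\beta)/2}$, the union bound proves the first claim.

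By (A3), $\Pr[v\in\mathcal A]\le\min(1,(ew_vz)^2)$. Therefore (A2) gives
$$\ln\mathbb E\,e^{(1-\beta)\|\mathcal A\|/2}\le\sum_ve^{(1-\beta)\ell_v/2}\min(1,(ew_vz)^2)\le Cnz^{1+\beta}.$$
Markov's inequality and the same union bound prove the second claim. ∎

**Lemma 5.** *Let $C_1,\epsilon>0$. If $\Omega$ exceeds a bound depending only on $C_1$, $\epsilon$ and uniform constants, then whp every $X$ with $\|X\|\le C_1n$ satisfies*
$$|\langle\mathcal A\cap V_a\rangle-c_af(h)/A|\le\epsilon,\qquad \|\mathcal A\|\le n\,[\,C(h_++h_+^2)+\epsilon\,].$$

*Proof.* Such a set has $z\le C_1+C$. Take $M$ large and $\epsilon'$ small. Let $D$ consist of the neurons with $w_v\le M$ whose net input differs from $\Omega w_vh$ by more than $\epsilon'\Omega$. For $w_v\le M$, the mean net input is $\Omega w_vh+o(1)$.

For large $\Omega$ we have $\Pr[v\in D]\le e^{-c'\Omega\ell_v}$, where $c'>0$ depends only on $C_1,M,\epsilon'$ and uniform constants. For $w_v$ above a small constant, this is Bernstein's inequality. For smaller $w_v$, membership of $D$ requires $d_v(X)\ge\epsilon'\Omega/(2+2J)$, and (A3) applies.

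If $c'\Omega\ge6$, it follows that $\mathbb E\,e^{c'\Omega\|D\|/2}\le e^{Cn}$. By (A4), whp $\|D\|\le C(C_1+1)n/(c'\Omega)$ for all $X$. Thus $\|D\|/n$ and $\langle D\rangle\le M\|D\|/n$ are as small as we wish.

Outside $D$, a neuron with $w_v\le M$ is eligible if $w_vh\ge1+\epsilon'$ and ineligible if $w_vh<1-\epsilon'$. Neurons heavier than $M$ contribute at most $CM^{-\beta}$ to the mass and to $\|\mathcal A\|/n$. Both claims now follow from (A1) and (A2). ∎

## APPENDIX C: ORBITS OF THE PLANAR MAP

Put $\bar x=A^{1/(1-\beta)}$. Here we allow all $w_0\in[0,1]$, with $1/0=\infty$. The map (6) is jointly continuous in $(x,\hat y,w_0)$ and preserves the box $[0,\bar x]\times[0,\chi\bar x]$.

**Lemma 6.** *One can choose $\alpha_0<\min(1/2,1/\chi)$ so that the following holds for orbits starting from $0<x\le\bar x$ and $0<\hat y\le2\alpha\chi x$.*

*(i) Under (a) or (b) of Theorem 2, $h<0$ from some time on.*

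*(ii) If $\chi<1-\beta$ and $\alpha<\alpha_0$, then $c\le x\le2\bar x$ at all times, even if errors of size at most $c$ are made at each step. Here $c$ may also depend on a lower bound for the initial $x$.*

*Proof.* If $h\le0$, then $f(h)=0$ and $x$ decays faster than $\hat y$, so $h<0$ at all later times. For (i) it is therefore enough to reach $h\le0$.

*Case (a).* Suppose that $h>0$ forever. The bounded quantity $x/\mu_e-\hat y/\mu_i$ decreases at each step by $(\chi-1)f(h)+h$. Thus $h\to0$, hence $x,\hat y\to0$, and the quantity decreases to zero. It is therefore always positive, so $h\ge(1-\alpha)x$. But then $f(h)>x$ once $x$ is small, and $x$ increases. This is a contradiction.

*Slow inhibition.* In the rest of the proof, constants do not depend on $\alpha$ or $w_0$. The function $G(h)=f(h)-h$ is strictly increasing on $[0,h_*]$ and strictly decreasing afterwards, where $h_*=\min\{(A\beta)^{1/(1-\beta)},1/w_0\}$. With $G_*=G(h_*)$,
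$$1-\beta\le G_*/f(h_*)\le\max(1-\beta,\,1-1/A).\tag{C1}$$
One step gives $\hat y'=\hat y+O(\alpha)$ and $h'=h+\mu_e[G(h)-\hat y]+O(\alpha)$. The function $h+\mu_eG(h)$ is increasing.

While $h<h_*$ and $\hat y\le(1-\beta)x/2$, we have $f(h)\ge h/\beta\ge(1+c)x$. So $x$ gains at least $c\mu_ef(h)$ per step, while $\hat y$ gains at most $\mu_i\chi f(h)$. For small $\alpha$, the bound $\hat y\le C\alpha x$ persists and $x$ grows geometrically. The orbit therefore reaches $h\ge h_*$ with $\hat y=O(\alpha)$.

*Case (b).* By (C1), there are $h_1\in(0,h_*)$ and $\epsilon>0$ with $\chi f(h_1)>G_*+2\epsilon$ and $G(h_1)<G_*-3\epsilon$. By compactness, $\epsilon$ can be chosen independently of $w_0$. If $h$ stayed at least $h_1$, then $\hat y$ would eventually exceed $G_*+\epsilon$, and $h$ would fall by a fixed amount at each step. So $h$ drops below $h_1$.

When $h$ first drops below $h_*$, monotonicity gives $\hat y\ge G_*-O(\alpha)$. This bound persists until $h<h_1$. From then on, $h$ falls by at least $\mu_e\epsilon$ per step. It reaches $h\le0$ in a bounded number of steps, during which $\hat y$ changes by only $O(\alpha)$.

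*Part (ii).* By (C1), there are $h_2>h_*$ and $\epsilon>0$ such that $\chi f(h_2)$ and $G(h_2)$ are both below $G_*-3\epsilon$. As long as $\hat y\le G_*-\epsilon$, monotonicity keeps $h\ge h_*$. During any stretch with $\hat y\ge G_*-2\epsilon$, the variable $h$ falls below $h_2$ within a bounded number of steps and stays there. After that, $\hat y$ decreases. Hence $\hat y\le G_*-2\epsilon+O(\alpha)$ forever, and $x\ge h\ge h_*$.

These inequalities, and those of the initial rise, have positive margins. So does $f(2\bar x)<2\bar x$. They all persist under errors that are small compared with $\alpha\epsilon$ and with $\alpha$ times the initial $x$. ∎

## APPENDIX D: IGNITION AND PROOFS OF THEOREMS 1 AND 3

The same argument starts the first burst and all later ones. Fix a time $t_*$ and a number $W$ with $N^{\min(\sigma,\zeta)/3}\le W\le N^\zeta$. The number $W$ plays the role of the largest available weight. Put
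$$Q_t=(E_{t_*}\setminus U)\cup\bigcup_{t_*\le t'<t}\mathcal A_{t'},$$
so that $E_t\subset U\cup Q_t$. For a level $\xi$, define
$$s=\min(W,1/\xi),\qquad k=\psi(s,\xi),\qquad \xi^+=ks/n=\min(W^{\Omega-\beta}\xi^\Omega,\ \xi^\beta).$$
We call the network *primed at level $\xi$* at time $t$ if $F\le\xi\ll\xi^+$, $k\gg1$, and the following hold.

- **(P1)** $x_t\lesssim\xi$, $|Q_t|\lesssim k$ and $\langle Q_t\rangle\lesssim\xi^+$.
- **(P2)** $E_t$ contains a set $R$ with $\langle R\rangle\gtrsim\xi$ and all weights $\ll n\xi$. Either $|R|\ll k$ or $R=U_{t-1}$.
- **(P3)** Some $Y$ satisfies Lemma 3(i), with $|R'|+|Z|\ll k$ and $\langle Y\rangle\lesssim1/s$.

**Lemma 7.** *Suppose that the network is primed at time $\tau$ at a level $\xi<N^{-\delta}$. Suppose that, at times $t$ within any bounded number of steps from $\tau$ onward, $t^-\ge t_*$ and $y_{t^-}\lesssim1/W$, and that either $x_t\gtrsim1/W$ or all eligible neurons have weights $\lesssim W$. Then within $O(\ln\ln N)$ steps there is a time, called an onset, at which*
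$$z_*\le z\le\min(1,\bar x),\qquad \alpha\chi/2\le Jy/x\le2\alpha\chi,\qquad \|X\|\le n.\tag{D1}$$
*The constant $z_*>0$ is uniform if $\alpha\chi<1$. The onset ends a growth phase that begins with $z_t\ll1$, and throughout this phase*
$$z_{t+1}\ge e\,z_t,\qquad \|X_t\|\le nz_t^2 .\tag{D2}$$
*Between $\tau$ and the growth phase, $x_t\ll1$.*

*Proof. Cascade among hubs.* Suppose that the network is primed at level $\xi$ at time $t$. We claim that
$$|\mathcal A_t|\lesssim k,\qquad\langle\mathcal A_t\rangle\lesssim\xi^+ .$$
For neurons of weight $\lesssim s$, this is Lemma 2(i) applied to $E_t\setminus U$. If heavier neurons can be eligible, then $s\xi\gtrsim1$. In that case (A2) gives both bounds for the whole set $\{w_v>s\}$.

Apply Lemma 3 with a power of two near $s/T^{O(1)}$, and then (U2). It follows that $E_{t+1}$ contains $\gtrsim k$ members of $\mathcal A_t$ with weights $\approx s$.

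If $\xi^+<N^{-\delta/2}$, the network is now primed at level $\xi^+$. Indeed, the gain $\xi^+/\xi=\min(W^{\Omega-\beta}\xi^{\Omega-1},\xi^{\beta-1})$ stays above a fixed power of $N$ in this range. Since $s$ does not increase, the new value of $k$ is $\gg$ the old one. In (P2) we use the newly activated neurons. In (P3) we use $Z=Q_{t+1}\cap V_i$, $R'=\emptyset$ and $s'=0$.

After boundedly many steps, we reach $N^{-\delta/2}\le\xi^+\le N^{-\beta\delta/2}$. Since $\xi^+>W^{-\beta}$, this last step has $s=1/\xi$ and $k=n(\xi^+)^{1+1/\beta}$. Also $X_{t+1}\subset U\cup Q_{t+1}\cup I_{t^-}$. At time $t+1$ we therefore have
$$N^{-\delta}\le z\ll1,\qquad x\approx z,\qquad \|X\|\lesssim k+nF+n/W\ll nz^2 .$$

*Growth.* Since $\pi(w)\le\min(1,wx)$, we have $\Psi\le Cz^\beta$. Weights in $[1/z,2/z]$ give $\Psi\ge z^\beta(x/z)^\Omega/O(1)$. If $Jy/x$ is below a uniform constant less than one, Chebyshev's inequality gives $\pi(w)\ge1/2$ for $w\ge C/x$. In that case $\Psi\ge cz^\beta$ with uniform $c$.

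As long as $\|X_t\|\le nz_t^2$ and $N^{-\delta}\le z_t\le c$, Lemma 4 and (A5) give
$$|x_{t+1}-\mu_ec_e\Psi|+|y_{t+1}-\mu_ic_i\Psi|\le Cz_t^{\beta+c},\qquad \|X_{t+1}\|\le Cnz_t^{1+\beta}.$$
In the first step, $\Psi\gtrsim z_t^\beta$ dominates the error. So $Jy/x$ becomes $\alpha\chi+o(1)$, and (D2) holds.

Choose $z_*$ small. By induction, while $z_t<z_*$, the ratio $Jy/x$ stays as close to $\alpha\chi$ as we wish, and $z_{t+1}$ lies between constant multiples of $z_t^\beta$. The bounds (D2) persist because $1+\beta>2\beta$. When $\alpha\chi<1$, all these constants are uniform. The level $z_*$ is passed within $O(\ln\ln N)$ steps. At that time $z\le Cz_*^\beta$, which gives (D1). ∎

**Proof of Theorem 1.** Take $A=\kappa$, $t_*=0$ and $W=N^\zeta$. If $\sigma<\sigma_c$, then $k\gg1$ and $\xi^+\gg\xi$ at level $\xi=F$. The network is primed at time $1$, with $R=U_0$ and $Q_1=\emptyset$. All weights are $O(W)$, and $t^-=0$ for bounded $t$. Lemma 7 proves (i). The same argument gives a first onset for any choice of $A\ge\kappa$.

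For (ii), every neuron that is active before time $T$ lies in the closure of $U$ with no weight restriction. Put $x=2T^2F$. If $\sigma$ exceeds the second term of the minimum in Eq. (7), the expected number of neurons with $d_v(U)\ge\Omega$ is $O(\psi(N^\zeta,x))=o(1)$. The closure is then $U$ whp.

Otherwise $\sigma>\zeta/\theta$. Give each neuron $v$ an independent Poisson process of intensity $\Omega w_v$ on $[0,\infty)$. Explore the closure one neuron at a time, allotting to $u$ the next interval of length $w_u/n$. Declare $u\to v$ present if the process of $v$ has a point in that interval. This generates the correct law.

If the closure has mass above $x$, then the neurons with at least $\Omega$ points in $[0,x]$ have mass above $x/2$. Their expected mass is at most
$$n^{-1}\sum_vw_v\min\big(1,(ew_vx)^\Omega\big)=O(N^{\zeta(\Omega-\beta)}x^\Omega)=o(x).$$
Markov's inequality proves (ii).

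For the last assertion, use this exploration in the undamaged network with $w_0=1$. If $\gamma>3$, the weights have a bounded moment of order above two, so the sum is $o(x)$. With shuffled postsynaptic weights, its expectation is $O(x^{1+\beta})=o(x)$. ∎

**Proof of Theorem 3.** Start at the first onset, where (D1) holds with uniform $z_*$. While $x_t\le2\bar x$ and $\|X_t\|\le C_1n$, Lemma 5 and (A5) give $\|X_{t+1}\|\le(1-\mu_i)\|X_t\|+Cn$. The bound on $\|X_t\|$ thus persists for a large uniform $C_1$. For large $\Omega$, they also show that $(x_t,Jy_t)$ follows Eq. (6) with errors as small as Lemma 6(ii) requires. By induction, $c\le x_t\le2\bar x$ up to time $T$. ∎

## APPENDIX E: ONE CYCLE AND PROOF OF THEOREM 2

We show that an onset is followed by another after about $P$ steps. Count time from the given onset and put $q_t=(1-\mu_i)^t$. Since $\alpha<1/2$, we can fix a uniform $\eta\in(0,\beta/5)$ with
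$$(1-\mu_i)^{2+5\eta}>1-\mu_e .\tag{E1}$$
We choose a large uniform integer $L$ first and $\Omega_0$ afterwards.

### 1. The burst ends

The points $(x,y)$ allowed by (D1), together with $w_0\in[0,1]$, form a compact set. By Lemma 6(i) and continuity, there is a uniform $L_0$ such that all the corresponding exact orbits have $h<0$ from time $L_0$ on.

Apply Lemma 5 with $C_1=CL$, and use (A5). For large $\Omega$, the true activities stay within $(1-\mu_e)^L$ of the exact orbit up to time $L$, and $\|\mathcal A_t\|\le C(1-\mu_e)^Ln$ for $L_0\le t<L$. Hence
$$x_L+\|E_L\|/n\le C(1-\mu_e)^L,\tag{E2}$$
with $C$ independent of $L$.

### 2. The remaining inhibition blocks the hubs

Let $S$ consist of the inhibitory neurons of weight at most $M$ that are active at the onset. By (D1) and (A2), $\langle S\rangle\ge16c_1$ for suitable uniform $M$ and $c_1>0$. Let $S_t\subset I_t$ be the part of $S$ not yet updated at time $t$.

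We only consider times with $q_t\ge F\gg N^{-1/2}$, so (U2) gives $\langle S_t\rangle\ge8c_1q_t$. For $u\in S$ we have $p_{uv}\ge\Omega w_uw_v/(2n)$. Lemma 1 now gives $d_v(I_t)\ge c_1\Omega w_vq_t$ whenever $w_vq_t\ge T^2$. Combining this with its upper bound for $d_v(E_t)$,
$$x_t\le Jc_1q_t/4\quad\Longrightarrow\quad\text{every eligible neuron has }w_v<T^2/q_t.\tag{E3}$$

Smaller hubs need a separate argument. Put $W_t=q_t^{-1-\eta}$ and
$$B_t=\{v:\ w_v>W_t,\ d_v(I_t)<c_1\Omega w_vq_t\}.$$
We claim that
$$\langle B_t\rangle\le q_t^{1+5\eta}\qquad\text{for }t\ge L.\tag{E4}$$
A member of $B_t$ satisfies $w_v^{\eta/(1+\eta)}<w_vq_t<T^2$, so $w_v\le T^C$. We may therefore assume that $W=W_t\le T^C$.

By (D2), at some time at most $1+\ln W$ steps before the onset, the configuration had $\|X\|\le nW^{-2}$. Condition on the updates and on the synapses into neurons of weight at most $W$. Then $S$ is determined by that earlier configuration and by the trajectories of the heavier neurons since that time. By (A2) and (A4), there are at most $\exp(C\nu(W)\ln W)$ possibilities.

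For each possibility with $\langle S\rangle\ge16c_1$, the events $d_v(S)<4c_1\Omega w_v$, for $w_v>W$, are independent. Their probabilities are at most $e^{-cw_v}$. If $\Sigma$ is the total weight of the neurons for which they occur, then $\mathbb Ee^{c\Sigma}\le2^{C\nu(W)}$. Thus $\Sigma\le C\nu(W)\ln W$ for all possibilities, except with probability $e^{-\nu(W)}$.

Now condition on the network and on the history up to the onset. For any other $v$ with $W<w_v\le T^C$, the variable $d_v(S_t)$ is binomial with mean at least $4c_1\Omega w_vq_t$. It falls below $c_1\Omega w_vq_t$ with probability at most $\exp(-cq_t^{-\eta})$. Whp every neuron of weight at most $M$ has out-degree at most $T$. The updates of one member of $S$ thus change the mass of these failures by at most $T^{C+1}/n$. McDiarmid's inequality gives
$$\langle B_t\rangle\le CW^{-1-\beta}\ln W+C\exp(-cq_t^{-\eta})+N^{-1/3}.$$
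Since $5\eta<\beta$, $q_t\ge T^{-C}$ and $L$ is large, (E4) follows.

### 3. Excitation decays to the noise floor

Let $t_*$ be the first time with $q_t^{2+5\eta}\le F^2$. Put $R_t=E_t\setminus U$ and $H_t=nq_t^{2+5\eta}$. For $t\le t_*$, we have $\langle U\rangle\le q_t^{1+2\eta}$, and $H_t\gg1$ because $\sigma<1/2$. We prove by induction that
$$\|R_t\|_{q_t}\le H_t,\qquad\langle R_t\rangle\le q_t^{1+4\eta}\qquad(L\le t\le t_*).\tag{E5}$$
At $t=L$, this follows from (E1) and (E2).

Write $q=q_t$ and fix any set $R$ obeying both bounds. Let $D$ consist of the neurons with $w_v\le W_t$ and $d_v(U\cup R)\ge\Omega$, together with those with $w_v>W_t$ and $d_v(U\cup R)\ge Jc_1\Omega w_vq$. Put
$$\xi_v=\max(1,w_v/W_t)\,\ln\frac1{q\min(1,w_v)} .$$
Since $\langle U\cup R\rangle\le2q^{1+2\eta}$ and $q$ is small, (A3) gives $\Pr[v\in D]\le e^{-c\Omega\xi_v}$. For large $\Omega$, therefore,
$$\mathbb E\exp\Big(\tfrac12c\Omega\sum_{v\in D}\xi_v\Big)\le\exp(Cnq^3)\le e^{CH_t}.$$
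By (A4), there are at most $e^{CH_t}$ choices of $R$. So $\sum_{v\in D}\xi_v\le CH_t/\Omega$ for all of them, except with probability $e^{-H_t}$. This bounds $\|D\|_q$ by $CH_t/\Omega$ and $\langle D\rangle$ by $Cq^{1+4\eta}/\Omega$.

For $R=R_t$ we have $\mathcal A_t\subset D\cup B_t$. By (E4), $\|B_t\|_q\le H_tq^\eta\ln(1/q)$. Hence, for any prescribed uniform $\epsilon>0$ and large $L$ and $\Omega$,
$$\|\mathcal A_t\|_q\le\epsilon H_t,\qquad\langle\mathcal A_t\rangle\le\epsilon q^{1+4\eta}.\tag{E6}$$

The set $R_{t+1}$ lies in the union of $\mathcal A_t$ and the non-updated part of $R_t$. By (U2),
$$\|R_{t+1}\|_{q_{t+1}}\le(1+1/t)(1-\mu_e+2\epsilon)H_t\le H_{t+1},$$
where the last inequality uses (E1).

For the mass, (U2) has error $o(q^{1+4\eta})$ on neurons of weight at most $W_t\sqrt{H_t}$. By (E3), heavier neurons have been ineligible since time $L$. Those in $R_{t+1}$ have therefore not been updated since then. By (U1), applied to the excitatory neurons of weight above $\sqrt{H_{t_*}}$, their mass is $\ll(1-\mu_e)^{t-L}$. Thus $\langle R_{t+1}\rangle\le(1-\mu_e+2\epsilon)q^{1+4\eta}\le q_{t+1}^{1+4\eta}$. This proves (E5).

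### 4. Noise starts the next burst

Put $W_*=F^{-\theta}$ and $k_0=nF/W_*$. Then
$$\psi(s,x)=k_0\,(s/W_*)^{\Omega-1-\beta}(x/F)^\Omega .\tag{E7}$$
Take $\Omega\ge5$ so large that $\theta>2/(2+5\eta)$. By (E5) and $\sigma<\sigma_c$,
$$1/q_{t_*}\ll W_*\ll\min(1/F,N^\zeta),\qquad |R_{t_*}|\le nF^2\ll k_0,\qquad\langle R_{t_*}\rangle\le F .$$
Let $\Lambda=N^{\epsilon'}$, where $\epsilon'>0$ is small in terms of all the parameters, including $\Omega$ and $\varepsilon$.

*No early ignition.* Apply Lemma 2(ii) to $R_{t_*}$ with $s=W_*\Lambda^{-1/3}$, $x=2T^2F$ and $k=\lfloor nx/s\rfloor$. Its hypothesis holds by (E7). By (E3) and induction, $E_t$ stays in this closure while $1/q_t\le W_*\Lambda^{-1/2}$. At those times, $x_t\lesssim F$.

*Bounds before ignition.* Call a neuron *heavy* if $w_v>W_*/\Lambda$. Let $t^\dagger$ be the first time with $1/q_t\ge\Lambda W_*$. Let $\tau$ be the earlier of $t^\dagger+1$ and the first time $t\ge t_*$ at which the heavy part of $E_t$ has mass at least $\Lambda F$. Then $W=1/q_\tau$ satisfies
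$$W_*\Lambda^{-1/2}\le W\le O(\Lambda W_*).\tag{E8}$$

The heavy excitatory neurons active at some time in $[t_*,\tau)$ have total mass at most $T\Lambda F$. So there are at most $Tk_0\Lambda^2$ of them. Apply Lemma 2(ii) to their union with $R_{t_*}$, taking $s=W_*/\Lambda$, $x=T^3\Lambda F$ and $k=\lfloor nx/s\rfloor$. Here $\psi(s,x)\lesssim k_0\Lambda^{1+\beta}\ll k$. The closure has the form $U\cup R'$, with
$$|R'|\lesssim k_0\Lambda^2,\qquad\langle R'\rangle\lesssim\Lambda F .$$
By induction, it contains $E_t$ for $t_*\le t<\tau$, and also the non-heavy part of $E_\tau$.

Let $s'$ be the least power of two above $T^2W$. By (E3), every neuron eligible during $[t_*,\tau)$ has $w_v\le s'$ and $d_v(U\cup R')\ge\Omega$. By Lemma 2(i), the number of neurons with these two properties is
$$\lesssim\psi(W,\Lambda F)+k_0\Lambda^2,\tag{E9}$$
and their mass is at most $F\Lambda^{O(1)}\ll1/W$. In particular, $x_\tau\ll1/W$. The set $Y$ in (B1), with this $R'$ and $s'$ and with $Z=\emptyset$, has mass $\ll1/W$. It satisfies Lemma 3(i) at times $\tau-1$ and $\tau$, since $\Delta=o(\ln N)$ and $\tau-t_*$ is of order $\ln N$.

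Together with (E6), we have shown that $\langle\mathcal A_t\rangle\le q_t$ for $L\le t<\tau$. A member of $I_t\setminus U$ either has not been updated since time $L$ or was eligible at its last update. So (U1) gives
$$y_t\lesssim q_t\qquad(L\le t\le\tau).\tag{E10}$$

*Ignition.* We claim that $x_\tau\ge\Lambda F$. This needs proof only if $\tau=t^\dagger+1$. In that case, apply Lemma 3 at time $t^\dagger$, with $R=U_{t^\dagger-1}$, the set $Y$ above, and $s$ near $W/T^{O(1)}$. Its hypotheses hold by (E10) and because $\psi\gtrsim k_0\Lambda^{\Omega-1-\beta}\gg|R'|$. Together with (U2), it gives $x_\tau\gtrsim F\Lambda^{\Omega-\beta}\gg\Lambda F$.

We now check that the network is primed at time $\tau$ at level $\xi=x_\tau$. Since $\xi\ll1/W$, we have $s=W$. By (E7) and (E8),
$$k=\psi(W,\xi)\ge k_0\Lambda^2\xi/F,\qquad \xi^+=kW/n\ge\Lambda^{3/2}\xi .$$
Condition (P1) follows from (E9). For (P2), take $R=E_\tau\setminus U$. Its mass is at least $\xi/2$, and its weights are at most $\max(s',nF)\ll n\xi$. It has at most $k_0\Lambda\xi/F$ heavy members and at most $|R'|$ others, so $|R|\ll k$. Condition (P3) holds with the set $Y$ above.

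The remaining hypotheses of Lemma 7 follow from (E3) and (E10), because $\Delta\to\infty$ and $(1-\mu_i)^{-\Delta}=O(T)$. A new onset therefore occurs at time $\tau+O(\ln\ln N)$. By (E8), this time is within $\varepsilon P$ of $P$ when $\epsilon'$ is small.

### 5. Iteration

Appendix D supplies the first onset. All our estimates hold simultaneously up to time $T$, which exceeds the length of $m$ cycles. We thus obtain onsets $t_1<\dots<t_m$ with the required spacing. At each of them, (D1) gives $\rho_e\ge\rho_*$.

Finally, $\rho_e(t)=O(x_t)$. The activity $x_t$ decreases exponentially backward from each onset by (D2), and forward by (E5). At all other times, $x_t\ll1$ and the nearest onset is $O(\ln N)$ steps away. This proves Eq. (9). ∎
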